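\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Wass}{\mathsf{Wass}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Convergence Proof for Real-time Recurrent Learning (RTRL)
in Contractive Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) trains a recurrent neural network (RNN) on a
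single stream of data, changing the parameters after every observation. Lam,
Sirignano and Spiliopoulos showed that, for a class of RNNs with Markovian inputs,
the expected norm of the gradient of the long-run loss tends to zero along the RTRL
iterates. We give a short, self-contained proof of their theorem. Training is divided
into windows on which the learning rates add up to a small constant. One contraction
inequality and one variance bound show that each window acts as a gradient step of
constant size. The proof uses no Poisson equation, no second derivatives of the hidden
layer, no martingale estimates and no upcrossing argument. It also gives more:
convergence holds almost surely, the learning rates need not be monotone, and the
smallness condition on the weights reduces to contractivity of the hidden layer update.
\end{abstract}

\section{Introduction}\label{S:Intro}

Gradients of a recurrent neural network (RNN) can be computed in either direction of
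time. Backpropagation through time \cite{Werbos} works backwards and must be truncated
on a long sequence. Real-time recurrent learning (RTRL)
\cite{RobinsonFallside,WilliamsZipser} carries the derivative of the hidden layer
forward along with the network, so that nothing is truncated and each new observation
produces a parameter update.

Consider a hidden layer $S^\theta_{t+1}=g(S^\theta_t,X_t;\theta)$ with inputs $X_t$
and parameters $\theta$, and let $\ell(Y_t,S^\theta_t;\theta)$ be the error made in
predicting the output $Y_t$. Training aims to minimize the long-run loss
\begin{equation}\label{Eq:Loss}
L(\theta)=\lim_{T\to\infty}\E[L_T(\theta)],\qquad
L_T(\theta)=\frac1T\sum_{t=1}^T\ell(Y_t,S^\theta_t;\theta).
\end{equation}
With learning rates $\alpha_t$, the RTRL algorithm is
\begin{equation}\label{Eq:RTRL}
\begin{aligned}
S_{t+1}&=g(S_t,X_t;\theta_t),\\
J_{t+1}&=\partial_sg(S_t,X_t;\theta_t)\,J_t+\partial_\theta g(S_t,X_t;\theta_t),\\
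G_t&=J_t^\top\nabla_s\ell(Y_t,S_t;\theta_t)+\nabla_\theta\ell(Y_t,S_t;\theta_t),\\
\theta_{t+1}&=\theta_t-\alpha_tG_t.
\end{aligned}
\end{equation}
The vector $G_t$ is a biased estimate of $\nabla L(\theta_t)$ for two reasons: the data
are correlated in time, and $(S_t,J_t)$ was computed with outdated parameters.

Lam, Sirignano and Spiliopoulos \cite[Theorem 6.1]{LSS} showed that nevertheless
$\E\|\nabla L(\theta_t)\|_2\to0$, from any initial parameter, for a class of sigmoid
networks. They first show that the data, the hidden layer and its first two derivatives
form a contractive Markov chain. They then solve a Poisson equation for this chain,
differentiate the solution in $\theta$, and use it to split the fluctuations into a
martingale and several remainders. An upcrossing argument finishes the proof.

In this paper we obtain the same conclusion, under weaker assumptions, by examining
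the loss only at the ends of windows $[m,n)$ on which $a=\sum_{t=m}^{n-1}\alpha_t$ is a
small constant. On such a window we compare RTRL with a copy of the network whose
parameter is frozen at $\theta_m$. This gives
\begin{equation}\label{Eq:Idea}
\theta_n=\theta_m-a\nabla L(\theta_m)-e,\qquad
\E\|e\|_2^2\le\frac12\,\E\|a\nabla L(\theta_m)\|_2^2+C\sum_{t=m}^{n-1}\alpha_t^2 .
\end{equation}
The first part of the error is absorbed by the descent, and the second is summable over
the windows. We never need to know how $e$ is correlated with $\nabla L(\theta_m)$,
so the Poisson equation and the second derivatives can be dropped. Moreover, $a$ does
not tend to zero. The squared gradients at the ends of the windows are therefore
summable without weights, so the upcrossing argument can be dropped as well.

Earlier analyses of online learning in recurrent networks include that of Kuan, Hornik
and White \cite{KHW} and the local convergence theorem of Mass\'e and Ollivier
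\cite{MasseOllivier}. General results on parameter-dependent Markov noise, such as
\cite{BMP,Karimi} and \cite[Section 3]{Tadic}, assume a solution of the Poisson
equation that is regular in $\theta$; producing one is a large part of the work in
\cite{LSS}. Another common method conditions on the state one mixing time earlier
\cite{BRS,SrikantYing}. In its usual form it leaves an error of order
$\alpha_t^2\log(1/\alpha_t)$ per step, which is not summable for some of the learning
rates allowed in \cite{LSS}, for example $\alpha_t\sim t^{-1/2}/\log t$. Non-convex
stochastic gradient descent (SGD) with dependent data is also the subject of the recent
preprint \cite{LastIterate}, with which we have not made a detailed comparison.

The tools we use are known. Time windows and frozen parameters belong to the classical
ODE method \cite{Ljung,KushnerYin}, and windows are used for non-convex SGD in
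\cite{BertsekasTsitsiklis,Tadic}. The two works closest to ours in method are the
following. Qiu, Ma and Milzarek \cite[Lemmas 3.3 and 3.4]{QMM} prove and telescope a
window inequality of the same shape as our Proposition \ref{P:Descent}, for SGD with
momentum and martingale noise. Koloskova, Doikov, Stich and Jaggi \cite{KDSJ} treat
finite sums with arbitrary data orderings through the second moment of the gradient
errors, accumulated over a window at a fixed parameter; see also Lu, Meng and De Sa
\cite{LMD}, who include Markovian sampling. Our contribution is to show that this
method extends, with very little work, to the RTRL gradient, which depends on the whole
history of the data and of the parameters.

Section \ref{S:Model} describes the model and compares our assumptions with those of
\cite{LSS}. Section \ref{S:Contraction} proves the contraction inequality and
constructs $L$. Section \ref{S:Bounds} estimates the descent over one window, and
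Section \ref{S:Convergence} deduces the convergence theorem. No result of \cite{LSS} is
used in the proofs.

\section{RNN Model and Assumptions}\label{S:Model}

We write $|\cdot|$ for the largest absolute entry of a vector or matrix and
$\|\cdot\|_2$ for the Euclidean norm. For a random vector,
$\|\xi\|_{L^2}=(\E\|\xi\|_2^2)^{1/2}$. The letter $C$ denotes a finite constant,
possibly different at each occurrence, that does not depend on $\theta$ or on any time
index.

\subsection{The data sequence}

The input $X_t\in\R^d$ is the observed part of a time-homogeneous Markov chain
$U_t=(X_t,Z_t)$ in $\R^{d+d_Z}$ with kernel $\wp$. The output is
$Y_t=f(U_t,\eta_t)\in\R$, where $f$ is measurable and the $\eta_t$ are i.i.d.\ and
independent of the chain. Let $\Wass_1(\mu,\nu)$ be the infimum of $\E|U-U'|$ over all
pairs with $U\sim\mu$ and $U'\sim\nu$.

\begin{assumption}\label{A:Data}
There are constants $L_\wp<1$ and $L_f<\infty$ such that:
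\begin{enumerate}
\item $\Wass_1(\wp(u,\cdot),\wp(u',\cdot))\le L_\wp|u-u'|$ for all $u,u'$;
\item $|f|\le L_f$, and $|f(u,\eta)-f(u',\eta)|\le L_f|u-u'|$ for all $u,u',\eta$;
\item $|U_t|\le1$ for all $t$.
\end{enumerate}
\end{assumption}

Integrating against a coupling, the first condition gives
\begin{equation}\label{Eq:DataLip}
\Big|\int\psi(w)\,\wp(u,dw)-\int\psi(w)\,\wp(u',dw)\Big|\le L_\wp\Lip(\psi)\,|u-u'|
\end{equation}
for every bounded Lipschitz $\psi$.

\begin{remark}[State space]
Let $\cU\subset[-1,1]^{d+d_Z}$ be the closure of the union of the supports of the $U_t$,
and take $\psi=\min\{1,\operatorname{dist}(\cdot,\cU)\}$. The function
$u\mapsto\int\psi(w)\wp(u,dw)$ is continuous by \eqref{Eq:DataLip} and vanishes almost
surely at each $U_t$, so it vanishes on $\cU$. Thus $\wp(u,\cU)=1$ for all $u\in\cU$,
and we regard $(U_t)$ as a chain on the compact set $\cU$.
\end{remark}

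\subsection{The network}

The parameter is $\theta=(A,W,B,c)\in\R^{N\times d}\times\R^{N\times N}\times\R^N
\times\R$, which we regard as a vector in $\Theta=\R^{d_\theta}$. With
$\sigma(z)=(1+e^{-z})^{-1}$, and with scalar functions applied entrywise, set
\begin{equation}\label{Eq:Network}
g(s,x;\theta)=\sigma\Big(\frac1d\phi(A)x+\frac1N\phi(W)s\Big),\qquad
\ell(y,s;\theta)=\frac12\big(y-\langle\lambda(B),s\rangle-\lambda(c)\big)^2 .
\end{equation}
The hidden layer starts from a fixed point of the cube $[0,1]^N$.

\begin{assumption}\label{A:Network}
The functions $\phi,\lambda:\R\to\R$ are bounded, their derivatives are bounded and
Lipschitz, and $C_\phi:=\sup|\phi|<4$.
\end{assumption}

\subsection{The online algorithm}

For $u=(x,z)$ and $v=(s,J)\in\R^N\times\R^{N\times d_\theta}$, define
\begin{align*}
F(\theta,u,v)&=\big(g(s,x;\theta),\ \partial_sg(s,x;\theta)\,J
+\partial_\theta g(s,x;\theta)\big),\\
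\Gamma(\theta,y,v)&=J^\top\nabla_s\ell(y,s;\theta)+\nabla_\theta\ell(y,s;\theta).
\end{align*}
In terms of $V_t=(S_t,J_t)$, the algorithm \eqref{Eq:RTRL} reads
\begin{equation}\label{Eq:Algorithm}
V_{t+1}=F(\theta_t,U_t,V_t),\qquad G_t=\Gamma(\theta_t,Y_t,V_t),\qquad
\theta_{t+1}=\theta_t-\alpha_tG_t .
\end{equation}
The initial values $\theta_0$, $S_0\in[0,1]^N$ and $J_0$ are arbitrary and
deterministic. The columns of $J_t$ belonging to $B$ and $c$ stay zero if they start at
zero, and in that case \eqref{Eq:Algorithm} is the algorithm of
\cite[Section 2.3]{LSS} in matrix form.

\begin{assumption}\label{A:Rates}
The learning rates $\alpha_t\ge0$ are deterministic, $\sum_t\alpha_t=\infty$ and
$\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{remark}[Comparison of assumptions]\label{R:Compare}
Assumptions \ref{A:Data}, \ref{A:Network} and \ref{A:Rates} follow respectively from
Assumptions 2.3, 2.10 and 2.14 of \cite{LSS}. There the kernel contracts in
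$\Wass_2\ge\Wass_1$, the functions $\phi,\lambda$ have at least two bounded
derivatives, and the learning rates are also monotone. The smallness condition there is
$\max(L_0,L_1)^2+L_\wp^2<1$, for explicit constants $L_0,L_1$ with $L_1\ge C_\phi$, so
it forces $C_\phi<1$.
\end{remark}

The three assumptions are in force from now on. Our goal is Theorem \ref{T:Main}, which
states that $\nabla L(\theta_t)\to0$ almost surely and in mean.

\section{Contraction Analysis}\label{S:Contraction}

\subsection{Stability of the forward equations}

The map $F$ is triangular: $s$ influences $J$, but $J$ does not influence $s$. Giving
$J$ a small weight therefore makes $F$ a contraction, however strong that influence is.

\begin{lemma}\label{L:Contraction}
There are a compact set $\cV$ containing $V_0$ and $[0,1]^N\times\{0\}$, a norm
$|\cdot|_*$, and constants $\rho\in(0,1)$ and $C_F<\infty$ such that $F$ maps
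$\Theta\times\cU\times\cV$ into $\cV$ and satisfies there
\begin{equation}\label{Eq:Contraction}
|F(\theta,u,v)-F(\theta',u',v')|_*\le\rho\,|v-v'|_*
+C_F\big(|u-u'|+\|\theta-\theta'\|_2\big).
\end{equation}
Moreover, $\ell$ and $\Gamma$ are bounded and Lipschitz for $\theta\in\Theta$,
$|y|\le L_f$ and $v\in\cV$.
\end{lemma}

\begin{proof}
The class of bounded Lipschitz functions is closed under sums, products and composition
with $\sigma$ or $\sigma'$. The entries of $g$, $\ell$ and their first derivatives are
obtained by these operations from the entries of $s,x,y$ and from
$\phi,\phi',\lambda,\lambda'$ evaluated at entries of $\theta$. They are therefore
bounded and Lipschitz for $\theta\in\Theta$, $s\in[0,1]^N$, $|x|\le1$ and $|y|\le L_f$.
The same is true of $F$ and $\Gamma$ when $J$ ranges over a bounded set.

Put $\kappa=C_\phi/4<1$. Since $0<\sigma'\le1/4$, the entries of the $N\times N$ matrix
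$\partial_sg$ are at most $\kappa/N$ in absolute value. Hence $g$ is $\kappa$-Lipschitz
in $s$, and $|\partial_sg\,J|\le\kappa|J|$ for every $J$. Choose $R\ge|J_0|$ with
$\kappa R+\sup|\partial_\theta g|\le R$. Then $F$ preserves
$\cV=[0,1]^N\times\{|J|\le R\}$.

For fixed $(\theta,u)$ and $v,v'\in\cV$, the two components of $F$ satisfy
\[
|F_1(v)-F_1(v')|\le\kappa|s-s'|,\qquad
|F_2(v)-F_2(v')|\le\kappa|J-J'|+C_1|s-s'|,
\]
where $C_1>0$ does not depend on $(\theta,u)$. Choose $\beta>0$ with
$\rho:=\kappa+\beta C_1<1$, and let $|v|_*=|s|+\beta|J|$. Then
$|F(v)-F(v')|_*\le\rho|v-v'|_*$. As $F$ is also Lipschitz in $(\theta,u)$, we obtain
\eqref{Eq:Contraction}.
\end{proof}

The next lemma bounds the effect of freezing the parameter.

\begin{lemma}\label{L:Freezing}
Let $m\le t$, and let $\vartheta,\vartheta_m,\dots,\vartheta_t$ be bounded random
parameters. Starting from a common, possibly random, value $v_m=v'_m\in\cV$, define
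$v_{j+1}=F(\vartheta_j,U_j,v_j)$ and $v'_{j+1}=F(\vartheta,U_j,v'_j)$. Then
\[
\|\Gamma(\vartheta_t,Y_t,v_t)-\Gamma(\vartheta,Y_t,v'_t)\|_{L^2}
\le C\max_{m\le j\le t}\|\vartheta_j-\vartheta\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Call the maximum $D$, and let $r_j=(\E|v_j-v'_j|_*^2)^{1/2}$. We have $r_m=0$, and
$r_{j+1}\le\rho r_j+C_FD$ by \eqref{Eq:Contraction} and Minkowski's inequality. Hence
$r_t\le C_FD/(1-\rho)$. The claim follows because $\Gamma$ is Lipschitz.
\end{proof}

\subsection{The limit loss and its gradient}

For fixed $\theta$, let $V^\theta_t=(S^\theta_t,J^\theta_t)$ solve
$V^\theta_{t+1}=F(\theta,U_t,V^\theta_t)$. Then $(U_t,V^\theta_t)$ is a Markov chain on
$\cU\times\cV$. We write $\E_h$ for the expectation when it starts from $h$.

\begin{proposition}\label{P:Loss}
The limit $L$ in \eqref{Eq:Loss} exists and does not depend on the initial state. It is
nonnegative, bounded and differentiable, and $\nabla L$ is bounded and Lipschitz. There
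is $q\in(0,1)$ such that
\begin{equation}\label{Eq:Mixing}
\big\|\E_h\Gamma(\theta,Y_t,V^\theta_t)-\nabla L(\theta)\big\|_2\le Cq^t
\qquad\text{for all }\theta\in\Theta,\ h\in\cU\times\cV,\ t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We use Dobrushin's contraction argument (see, e.g., \cite{Dobrushin}), applied to test
functions. Choose $M>0$ with $q:=\max\{\rho,\,L_\wp+C_F/M\}<1$, and give $\cU\times\cV$
the metric $M|u-u'|+|v-v'|_*$. The transition operator of the chain is
\[
P_\theta\psi(u,v)=\int\psi\big(w,F(\theta,u,v)\big)\,\wp(u,dw).
\]
Let $\psi$ be $1$-Lipschitz. Changing first the measure, by \eqref{Eq:DataLip}, and
then the integrand, by \eqref{Eq:Contraction}, we get
\[
|P_\theta\psi(u,v)-P_\theta\psi(u',v')|
\le ML_\wp|u-u'|+\rho|v-v'|_*+C_F|u-u'| .
\]
Thus $\Lip(P_\theta\psi)\le q\Lip(\psi)$ for every Lipschitz $\psi$. Since
$\cU\times\cV$ is bounded, the interval $[\min P^t_\theta\psi,\max P^t_\theta\psi]$ has
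length at most $Cq^t\Lip(\psi)$. These intervals are nested because $P_\theta$ takes
averages. They therefore shrink to a number $\pi_\theta(\psi)$, and
\begin{equation}\label{Eq:Ergodic}
\sup_h|P^t_\theta\psi(h)-\pi_\theta(\psi)|\le Cq^t\Lip(\psi).
\end{equation}

Apply this to $\psi(u,v)=\E\,\ell(f(u,\eta_0),s;\theta)$ and to each coordinate of
$\E\,\Gamma(\theta,f(u,\eta_0),v)$. These functions are bounded and Lipschitz, uniformly
in $\theta$. Since $\eta_t$ is independent of $(U_t,V^\theta_t)$, we obtain bounded
functions $L\ge0$ and $\bar\Gamma$ of $\theta$ alone such that
\begin{equation}\label{Eq:Limits}
\big|\E_h\ell(Y_t,S^\theta_t;\theta)-L(\theta)\big|
+\big\|\E_h\Gamma(\theta,Y_t,V^\theta_t)-\bar\Gamma(\theta)\big\|_2\le Cq^t .
\end{equation}
Averaging over $U_0$ and over $t$ gives $\E[L_T(\theta)]\to L(\theta)$.

To identify $\bar\Gamma$, start from $V^\theta_0=(0,0)$. By the chain rule
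$J^\theta_t=\partial S^\theta_t/\partial\theta$, so $\Gamma(\theta,Y_t,V^\theta_t)$ is
the gradient of $\theta\mapsto\ell(Y_t,S^\theta_t;\theta)$. It is bounded, and hence
\[
\nabla\big[\E\,\ell(Y_t,S^\theta_t;\theta)\big]=\E\,\Gamma(\theta,Y_t,V^\theta_t).
\]
By Lemma \ref{L:Freezing} with two constant parameters, the right side is Lipschitz in
$\theta$, uniformly in $t$, so its limit $\bar\Gamma$ is Lipschitz. By \eqref{Eq:Limits},
both the functions in brackets and their gradients converge uniformly in $\theta$.
Therefore $L$ is continuously differentiable and $\nabla L=\bar\Gamma$.
\end{proof}

\begin{remark}
Integrating \eqref{Eq:Ergodic} against a stationary law of the chain shows that
$L(\theta)$ is also the stationary expectation of the loss, as in
\cite[Section 3.3]{LSS}.
\end{remark}

\section{A-priori Bounds over a Time Window}\label{S:Bounds}

We now return to the algorithm \eqref{Eq:Algorithm}, in which the parameter moves. The
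following proposition describes the change of the loss across one window.

\begin{proposition}\label{P:Descent}
There is a constant $K\in(0,\infty)$ with the following property. If $m<n$ and
$a=\sum_{t=m}^{n-1}\alpha_t$ satisfies $0<a\le1/(3K)$, then
\begin{equation}\label{Eq:Descent}
\E L(\theta_n)\le\E L(\theta_m)-\frac a4\,\E\|\nabla L(\theta_m)\|_2^2
+\frac{9K^2}{4a}\sum_{t=m}^{n-1}\alpha_t^2 .
\end{equation}
\end{proposition}

The proof needs one more lemma. Fix $m$, and run a second network on the same data, with
training switched off at time $m$:
\[
V^*_m=V_m,\qquad V^*_{t+1}=F(\theta_m,U_t,V^*_t),\qquad
G^*_t=\Gamma(\theta_m,Y_t,V^*_t).
\]
Its gradient errors $\xi_t=G^*_t-\nabla L(\theta_m)$ obey the same kind of variance bound
as independent centered noise.

\begin{lemma}\label{L:Variance}
For all $t\ge m$,
\[
\E\Big\|\sum_{j=m}^{t-1}\alpha_j\xi_j\Big\|_2^2\le C\sum_{j=m}^{t-1}\alpha_j^2 .
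\]
\end{lemma}

\begin{proof}
Let $m\le i<j$, and let $\cF_i$ be generated by $(U_k,\eta_k)_{k\le i}$. The variables
$\theta_m$, $V^*_i$ and $\xi_i$ are $\cF_i$-measurable. Given $\cF_i$, the data chain
restarts from $U_i$, and $\eta_j$ is independent of it and keeps its law. So
\eqref{Eq:Mixing}, with $\theta=\theta_m$ and $h=(U_i,V^*_i)$, gives
$\|\E[\xi_j\mid\cF_i]\|_2\le Cq^{j-i}$. As the $\xi_i$ are uniformly bounded,
$|\E\langle\xi_i,\xi_j\rangle|\le Cq^{|i-j|}$ for all $i,j\ge m$. With all sums running
from $m$ to $t-1$,
\[
\E\Big\|\sum_j\alpha_j\xi_j\Big\|_2^2
\le C\sum_{i,j}\frac{\alpha_i^2+\alpha_j^2}{2}\,q^{|i-j|}
\le C\,\frac{1+q}{1-q}\sum_j\alpha_j^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Descent}]
Let $K>0$ be an upper bound for $\Lip(\nabla L)$, for the constant in Lemma
\ref{L:Freezing}, and for the square root of the constant in Lemma \ref{L:Variance}. For
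$m\le t\le n$, write
\begin{equation}\label{Eq:Split}
\theta_t-\theta_m=-\Big(\sum_{j=m}^{t-1}\alpha_j\Big)\nabla L(\theta_m)-e_t,\qquad
e_t=\sum_{j=m}^{t-1}\alpha_j\xi_j+\sum_{j=m}^{t-1}\alpha_j(G_j-G^*_j).
\end{equation}
All these variables are bounded. Put
\[
\gamma=\|\nabla L(\theta_m)\|_{L^2},\qquad
b=\Big(\sum_{t=m}^{n-1}\alpha_t^2\Big)^{1/2},\qquad
\varepsilon=\max_{m\le t\le n}\|e_t\|_{L^2}.
\]
By \eqref{Eq:Split}, $\|\theta_t-\theta_m\|_{L^2}\le a\gamma+\varepsilon$ throughout the
window. Lemma \ref{L:Freezing} then gives
$\|G_j-G^*_j\|_{L^2}\le K(a\gamma+\varepsilon)$ for $m\le j<n$. Together with Lemma
\ref{L:Variance} and $Ka\le1/3$, this yields
\[
\varepsilon\le Kb+Ka\,(a\gamma+\varepsilon)\le Kb+\tfrac13(a\gamma+\varepsilon).
\]
Hence $\varepsilon\le\frac12(a\gamma+3Kb)$, and we arrive at the estimate announced in
\eqref{Eq:Idea}:
\begin{equation}\label{Eq:Error}
\E\|e_n\|_2^2\le\varepsilon^2\le\tfrac12a^2\gamma^2+\tfrac92K^2b^2 .
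\end{equation}

Since $\Lip(\nabla L)\le K\le1/a$, Taylor's formula and completing the square give
\[
L(\theta_n)-L(\theta_m)
\le\langle\nabla L(\theta_m),\theta_n-\theta_m\rangle
+\frac{\|\theta_n-\theta_m\|_2^2}{2a}
=\frac{\|e_n\|_2^2-a^2\|\nabla L(\theta_m)\|_2^2}{2a}.
\]
Taking expectations and inserting \eqref{Eq:Error} proves \eqref{Eq:Descent}.
\end{proof}

\section{Convergence of RTRL as $t\to\infty$}\label{S:Convergence}

It remains to add up \eqref{Eq:Descent} over consecutive windows. By Remark
\ref{R:Compare}, the resulting theorem contains \cite[Theorem 6.1]{LSS}.

\begin{theorem}\label{T:Main}
Under Assumptions \ref{A:Data}, \ref{A:Network} and \ref{A:Rates}, the RTRL iterates
\eqref{Eq:Algorithm} satisfy $\nabla L(\theta_t)\to0$ almost surely, and
\[
\lim_{t\to\infty}\E\|\nabla L(\theta_t)\|_2=0 .
\]
\end{theorem}

\begin{proof}
Fix $0<\delta\le1/(6K)$. Since $\alpha_t\to0$, there is $t_0$ with $\alpha_t\le\delta$
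for all $t\ge t_0$. Let $t_{k+1}$ be the first $n>t_k$ with
$\sum_{t=t_k}^{n-1}\alpha_t\ge\delta$; it exists because $\sum_t\alpha_t=\infty$. These
times are deterministic, and on each window $[t_k,t_{k+1})$ the learning rates add up to
a number in $[\delta,2\delta]$. Summing \eqref{Eq:Descent} over the windows and using
$L\ge0$, we get
\[
\frac\delta4\,\E\sum_{k\ge0}\|\nabla L(\theta_{t_k})\|_2^2
\le\sup L+\frac{9K^2}{4\delta}\sum_{t\ge0}\alpha_t^2<\infty .
\]
In particular, $\nabla L(\theta_{t_k})\to0$ almost surely.

For $t_k\le t<t_{k+1}$ we have $\|\theta_t-\theta_{t_k}\|_2\le2\delta\sup\|\Gamma\|_2$.
Consequently, almost surely,
\[
\limsup_{t\to\infty}\|\nabla L(\theta_t)\|_2\le2\delta\Lip(\nabla L)\sup\|\Gamma\|_2 .
\]
Letting $\delta\to0$ along a sequence proves almost sure convergence. Since $\nabla L$
is bounded, convergence in mean follows by dominated convergence.
\end{proof}

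\begin{remark}
The theorem also holds for a random initialization that is independent of the data.
Conditioning on the initial values gives almost sure convergence, and dominated
convergence applies as before.
\end{remark}

\end{document}
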